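# Exponential Trust Regions: Improving the Lower Probability Bound of Performance at Every Confidence Level under Deterministic Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Trust region methods are known to improve expected performance. Guarantees for the lower tail are usually sought by adding a risk penalty tuned to one confidence level. We prove that no penalty is needed in discounted MDPs with bounded rewards and deterministic dynamics. Every policy in the *exponential trust region* $\pi'\le\pi e^{\eta A_\pi}$ is at least as good as $\pi$ in conditional value-at-risk (CVaR) at all levels at once. This holds for every $\eta>0$, and the region contains the exact KL step of that size. With a log-exponential critic, every quantile improves as well. We also classify the update rules that see only the probabilities and advantages at the current state. Such a rule protects every CVaR in all deterministic MDPs exactly when it stays in the region for one fixed $\eta\ge0$, or discards all actions with negative advantage. Under stochastic dynamics only the identity rule does so, and we prove two substitutes. The loss of CVaR between any two exact KL iterates is bounded by transition noise alone. In finite MDPs, a worst-case critic gives lower probability bounds that increase to their optimal values at all confidence levels.

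## 1 Introduction

The policy improvement theorem (Howard, 1960) and its trust region descendants (Kakade & Langford, 2002; Schulman et al., 2015) control the mean of the discounted return. A deployed agent, however, is often judged by its bad episodes. Zhao et al. (2024) therefore asked for updates that monotonically raise a *lower probability bound*, a level that the return reaches with prescribed probability. Their Absolute Policy Optimization (APO) maximizes a surrogate for the mean minus $k$ times the variance.

Earlier guarantees of this kind fall into three groups. **Moment methods** control one chosen combination of mean and variance (Bisi et al., 2020; Zhao et al., 2024). **Risk-sensitive methods** optimize a chosen tail criterion, usually after enlarging the state (Pires et al., 2025; Luo & Delage, 2026). **Tilting arguments** improve quantiles when a whole outcome is reweighted by a function of its score (Akimoto & Ollivier, 2013). None of these covers the ordinary discounted trust region step, whose trajectory likelihood ratio is not a function of the return. Appendix A gives details.

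We ask which updates of a stationary policy improve the lower tail at *all* confidence levels. Under deterministic dynamics, the answer is that no action's probability may be multiplied by more than the exponential of its scaled advantage. The ordinary KL step obeys this restriction. In a noise-free simulator, then, its exact form already has the property that APO was designed to obtain, and has it for the true CVaR.

Our contributions are as follows.

- We strengthen the policy improvement theorem from the mean to every CVaR, for deterministic dynamics and any step size (Theorem 1). This follows from a penalized comparison that holds in every MDP.
- For deterministic dynamics, we show that a modified critic improves every quantile, as does the natural policy gradient flow (Theorem 2).
- For stochastic dynamics, we bound the possible loss of the KL step by transition noise (Theorem 3). In finite MDPs we give a monotone, globally convergent method for worst-case-transition bounds (Theorem 4).
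- We classify the safe advantage-based rules (Theorem 5). For these rules, neither deterministic dynamics nor the use of CVaR instead of quantiles can be dropped.

The results concern exact quantities and explicit error terms. We do not analyze sample complexity.

## 2 Problem Formulation

### 2.1 Notations

Consider an MDP $(\mathcal S,\mathcal A,\gamma,r,P,\mu)$ with measurable state and action spaces, discount $0<\gamma<1$, bounded reward $r(s,a,s')$ and start distribution $\mu$. Functions are measurable and policies are stationary. For a function $\varphi$ of a transition, write $\varphi_t=\varphi(s_t,a_t,s_{t+1})$. Conditions involving $s'$ are required only for $P(\cdot|s,a)$-almost every $s'$.

The performance of an episode is $R=\sum_{t\ge0}\gamma^tr_t$. We write $\mathbb E^\pi_s$ for expectation from state $s$, and $\mathbb E^\pi$ when $s_0\sim\mu$. The value function is $V_\pi(s)=\mathbb E^\pi_sR$. The notation $\pi'=\rho\pi$ means $\pi'(da|s)=\rho(s,a)\pi(da|s)$.

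A *critic* is a bounded function $U$ on $\mathcal S$. Define
$$A_U(s,a,s')=r(s,a,s')+\gamma U(s')-U(s).$$
Let $A_U(s,a)$ be its mean over $s'$, and put $A_\pi=A_{V_\pi}$. Telescoping gives, on every trajectory,
$$R=U(s_0)+\sum_{t\ge0}\gamma^tA_U(s_t,a_t,s_{t+1}).\tag{1}$$

The dynamics are *deterministic* if every $P(\cdot|s,a)$ is a point mass. The two versions of $A_U$ then agree. The policy and the start state may still be random.

### 2.2 Lower Probability Bound of Performance

**Definition 1.** For a bounded random variable $X$ and $\alpha\in(0,1)$, let
$$\mathcal Q_\alpha(X)=\max\{b:\Pr(X\ge b)\ge1-\alpha\},\qquad \mathcal C_\alpha(X)=\sup_x\Big\{x-\tfrac1\alpha\mathbb E(x-X)_+\Big\}.$$
We write $\mathcal Q_\alpha(\pi)$ and $\mathcal C_\alpha(\pi)$ when $X=R$ under $\pi$.

The quantile $\mathcal Q_\alpha$ is the largest lower probability bound with confidence $1-\alpha$. The CVaR $\mathcal C_\alpha\le\mathcal Q_\alpha$ is the mean of the worst $\alpha$-fraction of outcomes, so it is also such a bound.

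We use two standard facts (Ogryczak & Ruszczyński, 2002; Föllmer & Schied, 2016). First,
$$\mathcal C_\alpha(X')\ge\mathcal C_\alpha(X)\ \ \forall\alpha\quad\iff\quad\mathbb E(x-X')_+\le\mathbb E(x-X)_+\ \ \forall x.\tag{2}$$
This is second-order stochastic dominance. It is equivalent to $\mathbb Eu(X')\ge\mathbb Eu(X)$ for all increasing concave $u$.

Second, $\mathcal C_\alpha(X)=\min\{\mathbb E[wX]:0\le w\le1/\alpha,\ \mathbb Ew=1\}$. Hence $\mathcal C_\alpha$ is superadditive, and Cauchy–Schwarz gives
$$\mathcal C_\alpha(X)\ge\mathbb EX-\kappa_\alpha\sqrt{\operatorname{Var}X},\qquad\kappa_\alpha=\sqrt{(1-\alpha)/\alpha}.\tag{3}$$

**Remark 1.** At $\alpha=1/(1+k^2\operatorname{Var}R)$, the right side of (3) is APO's bound $\mathbb ER-k\operatorname{Var}R$. So CVaR is at least as tight as that bound at the same confidence.

### 2.3 Problem

Given $\pi$, we seek a nontrivial update $\pi'$ with $\mathcal C_\alpha(\pi')\ge\mathcal C_\alpha(\pi)$ for every $\alpha$, or even $\mathcal Q_\alpha(\pi')\ge\mathcal Q_\alpha(\pi)$ for every $\alpha$. The update should need only a scalar critic and no enlarged state.

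## 3 Exponential Trust Region

**Definition 2.** For $\eta>0$, the exponential trust region of $\pi$ is
$$\mathcal T_\eta(\pi)=\{\pi'=\rho\pi:\ \rho(s,a)\le e^{\eta A_\pi(s,a)}\text{ for all }s,a\}.$$

The region is convex and contains the *KL step*
$$\pi'=\pi\,e^{\eta A_\pi-K},\qquad K(s)=\log\mathbb E_{a\sim\pi}e^{\eta A_\pi(s,a)},\tag{4}$$
because $K\ge0$ by Jensen's inequality. The step (4) maximizes $\mathbb E_{\pi'}A_\pi-\eta^{-1}\mathrm{KL}(\pi'\|\pi)$ at each state. It is also the tabular natural policy gradient step (Kakade, 2001; Agarwal et al., 2021).

### 3.1 Theoretical Guarantees

**Theorem 1 (Monotonic Improvement at Every Confidence Level).** *Let $\eta>0$ and $\pi'=\rho\pi$ with $\rho$ bounded.*

*(a) In any MDP, take a critic $U\ge V_\pi$ and set*
$$\xi(s,a,s')=\big(\eta^{-1}\log\rho(s,a)-A_U(s,a,s')\big)_+,\qquad\Xi=\sum_{t\ge0}\gamma^t\xi_t.$$
*Then for all $s$ and $x$,*
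$$\mathbb E^{\pi'}_s(x-R-\Xi)_+\ \le\ e^{-\eta(U(s)-x)_+}\ \mathbb E^\pi_s(x-R)_+.\tag{5}$$

*(b) If the dynamics are deterministic and $\pi'\in\mathcal T_\eta(\pi)$, then (5) holds with $U=V_\pi$ and $\Xi=0$. In particular, for every start distribution,*
$$\mathcal C_\alpha(\pi')\ge\mathcal C_\alpha(\pi)\qquad\text{for all }\alpha\in(0,1).$$

Part (b) improves every increasing concave utility, and shrinks the expected shortfall below $V_\pi(s)-z$ by a factor $e^{-\eta z}$ for $z\ge0$. It also improves the expected minimum of $n$ independent returns: replace one return at a time and use concavity of $\min(\cdot,c)$. This minimum is the discounted analogue of the worst-episode metric of Zhao et al. (2024).

The proofs are in Appendix B. The main step, Proposition 1, bounds the new shortfall by a concave function of the old one, in a form that the Bellman recursion preserves.

**Remark 2 (Improving one state is not enough).** At a first state, let the agent either stop with reward $0$ or collect $1$ and move on. At the second state, two final actions pay $\pm M$, where $\gamma M>1$. Starting from the uniform policy, apply (4) at the first state only. The worst outcome becomes more likely, so $\mathcal C_\alpha$ falls for some $\alpha$. The usual proof by one-step improvement therefore cannot give Theorem 1. The updates at different states have to compensate each other.

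### 3.2 From CVaR to Quantiles

Equality in the trust region constraint yields first-order dominance.

**Theorem 2 (Improvement of Every Quantile).** *In any MDP, let $\pi'=\rho\pi$ with $\log\rho$ bounded, let $W$ be a critic and let $\eta>0$. Suppose the residual $A_W(s,a,s')-\eta^{-1}\log\rho(s,a)$ stays in an interval of length $\omega$. Then for all $\alpha$,*
$$\mathcal Q_\alpha(\pi')\ge\mathcal Q_\alpha(\pi)-\frac{\omega}{1-\gamma}.\tag{6}$$
*Under deterministic dynamics, the following hold for all $\alpha$.*

*(a) For every $\pi$ and $\eta>0$, the equation*
$$W(s)=\eta^{-1}\log\mathbb E_{a\sim\pi}\,e^{\eta(r(s,a,s')+\gamma W(s'))}\tag{7}$$
*has a unique bounded solution. The policy $\pi'=\pi e^{\eta A_W}$ satisfies $\mathcal Q_\alpha(\pi')\ge\mathcal Q_\alpha(\pi)$.*

*(b) $\mathcal Q_\alpha(\pi_t)$ is nondecreasing along any solution of the flow $\partial_t\log\pi_t=A_{\pi_t}$.*

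*(c) Let $\pi_0,\pi_1,\dots$ be generated by KL steps of size at most $\eta$, with $|A_{\pi_l}|\le\epsilon$ throughout. Then for all $i<j$,*
$$\mathcal Q_\alpha(\pi_j)\ge\mathcal Q_\alpha(\pi_i)-\frac{\eta\epsilon^2}{2(1-\gamma)}.$$

The proof rests on Proposition 2: a *discounted* sum of log-likelihood ratios is stochastically larger under the new policy than under the old one.

### 3.3 Stochastic Dynamics

With random transitions, the KL step can trade the tail for the mean. The loss is controlled by transition noise alone, and it does not add up over iterations.

**Theorem 3 (Loss Bounded by Transition Noise).** *In any MDP, let $\pi_{l+1}$ be the KL step from $\pi_l$ of size $\eta_l>0$. Fix $i<j$. Let $U$ be the average of $V_{\pi_i},\dots,V_{\pi_{j-1}}$ with weights proportional to $\eta_i,\dots,\eta_{j-1}$, and put*
$$\sigma_l^2=\mathbb E^{\pi_l}\sum_{t\ge0}\gamma^{2t}\operatorname{Var}_{s'\sim P(\cdot|s_t,a_t)}\big[r(s_t,a_t,s')+\gamma U(s')\big].$$
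*Then for all $\alpha$,*
$$\mathcal C_\alpha(\pi_j)\ge\mathcal C_\alpha(\pi_i)-\kappa_\alpha(\sigma_i+\sigma_j).$$
*The constant $\kappa_\alpha$ cannot be lowered.*

**Remark 3.** For $j=i+1$, the variance of $R$ under $\pi_i$ splits into a start-state part, an action part and $\sigma_i^2$. The first is APO's VarianceMean, and the other two form its MeanVariance. APO penalizes all three. Only transition noise enters Theorem 3.

Exact monotonicity returns if the critic treats transitions pessimistically. In a finite MDP, let $\Sigma(s,a)$ be the support of $P(\cdot|s,a)$. An *adversary* $\nu$ observes the history and chooses $s_{t+1}\in\Sigma(s_t,a_t)$, possibly at random. Define
$$\underline V_\pi(s)=\inf_\nu\mathbb E^{\pi,\nu}_sR,\qquad\underline A_\pi(s,a)=\min_{s'\in\Sigma(s,a)}A_{\underline V_\pi}(s,a,s'),$$
$$\underline{\mathcal C}_\alpha(\pi)=\sup_x\Big\{x-\tfrac1\alpha\sum_s\mu(s)\sup_\nu\mathbb E^{\pi,\nu}_s(x-R)_+\Big\}.$$

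The true kernel is one of the adversaries, so $\underline{\mathcal C}_\alpha\le\mathcal C_\alpha$. Thus $\underline{\mathcal C}_\alpha$ is a lower probability bound with confidence $1-\alpha$. It equals $\mathcal C_\alpha$ under deterministic dynamics and can be conservative otherwise. Let $\underline V^*(s)$ be the largest return that can be guaranteed with probability one from $s$.

**Theorem 4 (Monotone Global Convergence).** *In a finite MDP, fix $\eta>0$, start from a policy $\pi_0$ with full support, and iterate $\pi_{j+1}\propto\pi_j\exp(\eta\underline A_{\pi_j})$. For every $\alpha$, the sequence $\underline{\mathcal C}_\alpha(\pi_j)$ is nondecreasing and converges to*
$$\max_\pi\underline{\mathcal C}_\alpha(\pi)=\mathcal C_\alpha\big(\underline V^*(s_0)\big),\qquad s_0\sim\mu.$$
*If the dynamics are deterministic, $r\in[0,1]$ and $\pi_0$ is uniform, then*
$$\mathcal C_\alpha(\pi_n)\ge\max_\pi\mathcal C_\alpha(\pi)-\frac{\log|\mathcal A|}{(1-\gamma)\eta n}-\frac1{(1-\gamma)^2n}-\frac{\log(1/\alpha)}{\eta n}.\tag{8}$$

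The first two error terms in (8) are those known for the mean (Agarwal et al., 2021). Confidence $1-\alpha$ costs only the last, logarithmic term.

## 4 Practical Implementation

**Fitted policies.** A parametrized policy may leave the trust region. Theorem 1(a) and Definition 1 show what this costs:
$$\mathcal C_\alpha(\pi')\ge\mathcal C_\alpha(\pi)-\min\Big\{\frac{\|\xi\|_\infty}{1-\gamma},\ \frac{\mathbb E^{\pi'}\Xi}{\alpha}\Big\}.\tag{9}$$
The error $\xi$ is one-sided. It charges only for probability ratios that exceed their exponential ceiling.

**Learned critics.** Suppose only that $U\ge V_\pi-c$ for some $c\ge0$. Apply Theorem 1(a) to $U+c$, which raises $\xi$ by at most $(1-\gamma)c$. Every CVaR then falls by at most $c+\|\xi\|_\infty/(1-\gamma)$, with $\xi$ computed from $U$. The underestimation $c$ carries no horizon factor.

## 5 Comparison of Update Rules

We address three questions.

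**Q1:** Can the exponential trust region be enlarged?

**Q2:** Do quantiles really need a different critic?

**Q3:** Is the restriction to deterministic dynamics necessary?

A *local rule* receives a finite list $(p_a,A_a)_a$ with $p_a>0$, $\sum_ap_a=1$ and $\sum_ap_aA_a=0$. It returns a probability vector $p'$. We apply it at every state, with $p=\pi(\cdot|s)$ and $A=A_\pi(s,\cdot)$.

A rule is *CVaR-safe* on a class of finite MDPs if it lowers no $\mathcal C_\alpha$, for any MDP in the class, any $\gamma\in(0,1)$ and any $\pi$ with full support. Action sets may depend on the state. *Quantile-safe* is defined in the same way.

**Theorem 5 (Classification of Safe Rules).**

*(i) A local rule is CVaR-safe on deterministic MDPs if and only if one of the following holds:*

- *(E) there is one $\eta\in[0,\infty)$ such that $p'_a\le p_ae^{\eta A_a}$ for all lists and all $a$;*
- *(G) $p'_a=0$ whenever $A_a<0$.*

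*(ii) Only the identity is quantile-safe on deterministic MDPs.*

*(iii) Only the identity is CVaR-safe on all finite MDPs.*

The three parts answer Q1, Q2 and Q3. Part (i) sorts the following idealized rules, where $\eta,k>0$ and $\lambda$ is a normalizer.

| Rule | Safe? | Reason |
|---|---|---|
| KL step (4) | Yes | It satisfies (E). |
| $p'=p(1+\eta A-\lambda)_+$ | Yes | $\lambda\ge0$ and $(1+z)_+\le e^z$. |
| Greedy step | Yes | It satisfies (G). |
| Any non-identity rule with $p'/p$ bounded below by a positive constant, such as hard clipping or fixed partial mixing | No | Very negative advantages force $\eta=0$ in (E). |
| $p'\propto pe^{\eta A/\mathrm{sd}(A)}$ (statewise normalization) | No | Rescaling $A$ forces $\eta=0$ in (E). |
| Reverse-KL step $p'=p/(\lambda-\eta A)$ | No | For equally likely advantages $\pm t$, the ratio at $-t$ is at least $1/(1+2\eta t)$. |
| Quadratic penalty $p'\propto pe^{\eta(A-kA^2)}$ | No | For equally likely advantages $-t,0,t$ with $t$ large, the ratio at $0$ exceeds $1$. |

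The last row shows that penalizing squared advantages can destroy a tail guarantee that the unpenalized step has.

## 6 Conclusion and Future Work

Under deterministic dynamics, the policy improvement theorem holds for every CVaR. Among local rules, the exponential trust region and its greedy limit describe exactly when it does. A change of critic extends the guarantee to every quantile.

Under stochastic dynamics, we obtain either a loss bounded by transition noise or exact monotonicity of a more conservative bound. These two guarantees do not imply monotonicity of APO's mean–variance objective. Finite-sample control of the penalty in (9) remains open, as does the classification of safe rules at a fixed discount factor.

## Appendix A. Related Works

**Tail guarantees in policy optimization.** Bisi et al. (2020), Zhao et al. (2024) and Tangri & Calliess (2026) give trust region bounds for variance-based criteria. Xia & Pan (2025) improve one value-at-risk level by policy iteration. Pires et al. (2025) and Luo & Delage (2026) use policies with an additional state variable. Ordinal dynamic programming (Sobel, 1975) propagates an order that already holds after a one-step change, which Remark 2 shows is unavailable here. We know of no earlier proof that the KL step improves every CVaR.

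**Exponential tilting.** With deterministic dynamics, a finite horizon and no discounting, the update in Theorem 2(a) reweights trajectories by $e^{\eta R}$ (see Levine, 2018). First-order dominance is then classical, as is the undiscounted version of Proposition 2. Akimoto & Ollivier (2013) prove finite-step improvement of a chosen quantile in black-box optimization. Discounting removes the tilting identity, and the step (4) lacks it even without discounting.

**Regularized and robust policy optimization.** Equation (7) is the soft Bellman equation. The residual in Theorem 2 is a path consistency error in the sense of Nachum et al. (2017). Müller & Cayci (2024) identify the natural gradient flow with the path of entropy-regularized optima. Inequality (10) and the telescoping argument for convergence of the mean come from Agarwal et al. (2021). Li et al. (2022) analyze mirror descent with robust critics. These works concern expected values, whereas our claims concern the distribution of the return.

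## Appendix B. Proofs

### B.1 Preliminaries

For a KL step we have $\eta\mathbb E_{\pi'}A_\pi-K=\mathrm{KL}(\pi'\|\pi)\ge0$, and so $\mathbb E_{\pi'}A_\pi\ge0$. Monotonicity of the Bellman operator of $\pi'$ then gives, at every state,
$$0\le K\le\eta\,\mathbb E_{\pi'}A_\pi\le\eta(V_{\pi'}-V_\pi).\tag{10}$$

For a run of KL steps and $i<j$, put $\beta=\sum_{l=i}^{j-1}\eta_l$ and $U=\beta^{-1}\sum_{l=i}^{j-1}\eta_lV_{\pi_l}$. The map $U\mapsto A_U$ is affine, so (4) and (10) give
$$\log\frac{d\pi_j}{d\pi_i}(s,a)=\beta A_U(s,a)-\sum_{l=i}^{j-1}K_l(s),\qquad U\ge V_{\pi_i}.\tag{11}$$

### B.2 Shortfall Bound

**Proposition 1.** *Let $\pi'=\rho\pi$. Let $d\le d'$ be bounded functions of a transition with $\rho\le e^{d'}$. Put $Y=\sum_t\gamma^td_t$ and $Y'=\sum_t\gamma^td'_t$.*

*(i) $\mathbb E^{\pi'}_se^{-Y'}\le1$ for every $s$.*

*(ii) If $\mathbb E^\pi_sY\le0$ for every $s$, then for all $s$ and $x$,*
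$$\mathbb E^{\pi'}_s(x-Y')_+\le e^{\min(x,0)}\,\mathbb E^\pi_s(x-Y)_+.$$

*In a finite MDP both parts also hold against adversaries. Each expectation in the conclusions is then replaced by its supremum over $\nu$, and the hypothesis of (ii) becomes $\inf_\nu\mathbb E^{\pi,\nu}_sY\le0$.*

*Proof.* We treat both versions together. Let $\mathsf N$ act on functions of $s'$. In the ordinary version it takes the mean under $P(\cdot|s,a)$, and in the adversarial version it takes the maximum over $\Sigma(s,a)$. In both cases $\mathsf N$ is monotone, positively homogeneous and commutes with adding constants. Also, $\mathsf N[h(\varphi)]\le h(\mathsf N\varphi)$ for concave nondecreasing $h$.

(i) Let $M=\sup_s\mathbb E^{\pi'}_se^{-Y'}$, which is finite. Jensen's inequality gives $\mathbb E^{\pi'}_{s'}e^{-\gamma Y'}\le M^\gamma$. Conditioning on the first transition,
$$\mathbb E^{\pi'}_se^{-Y'}\le M^\gamma\,\mathbb E_{a\sim\pi}\mathsf N\big[\rho e^{-d'}\big]\le M^\gamma.$$
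Hence $M\le M^\gamma$, and so $M\le1$.

(ii) Write $f_s(x)=\mathbb E^\pi_s(x-Y)_+$ and $g_s(x)=\mathbb E^{\pi'}_s(x-Y')_+$. Conditioning on the first transition gives
$$f_s(x)=\mathbb E_{a\sim\pi}\mathsf N\Big[\gamma f_{s'}\Big(\frac{x-d}\gamma\Big)\Big],\qquad g_s(x)=\mathbb E_{a\sim\pi'}\mathsf N\Big[\gamma g_{s'}\Big(\frac{x-d'}\gamma\Big)\Big].\tag{12}$$
The hypothesis and Jensen's inequality give $f_s(x)\ge x_+$. Define
$$\Gamma(x,\phi)=\max_{x_+\le z\le\phi}ze^{x-z}\quad(\phi\ge x_+),\qquad h(\phi)=\max_{0\le z\le\phi}ze^{-z}\quad(\phi\ge0).$$
The function $h$ equals $\phi e^{-\phi}$ on $[0,1]$ and $1/e$ afterwards, so it is concave and nondecreasing. Moreover,
$$x_+\le\Gamma(x,\phi)\le e^{\min(x,0)}\phi,\qquad\Gamma(x,\phi)=e^xh(\phi)\ \text{ if }x\le1.\tag{13}$$
The equality holds because the maximizer $\min(\phi,1)$ in $h$ is then at least $x_+$.

By (13), it suffices to prove that
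$$\Delta=\sup_{s,x}\big(g_s(x)-\Gamma(x,f_s(x))\big)_+$$
is zero. It is finite, since $g_s(x)\le x_++\|Y'\|_\infty$.

*Thresholds $x\ge1$.* For every real $y$ we have $(x-y)_+\le x-1+e^{-y}$. Part (i) therefore gives $g_s(x)\le x\le\Gamma(x,f_s(x))$.

*Rescaling by $\gamma$.* Fix $s'$ and a real $y$, and let $z$ attain $\Gamma(y,f_{s'}(y))$. Since $y-z\le0$ and $0\le\gamma z\le\gamma f_{s'}(y)$,
$$\gamma g_{s'}(y)\le\gamma ze^{y-z}+\gamma\Delta\le\gamma ze^{\gamma(y-z)}+\gamma\Delta\le e^{\gamma y}h\big(\gamma f_{s'}(y)\big)+\gamma\Delta.\tag{14}$$

*Thresholds $x\le1$.* Insert (14), with $y=(x-d')/\gamma$, into (12):
$$\begin{aligned}g_s(x)&\le e^x\,\mathbb E_{a\sim\pi}\mathsf N\Big[\rho e^{-d'}h\Big(\gamma f_{s'}\Big(\frac{x-d'}\gamma\Big)\Big)\Big]+\gamma\Delta\\&\le e^x\,\mathbb E_{a\sim\pi}\mathsf N\Big[h\Big(\gamma f_{s'}\Big(\frac{x-d}\gamma\Big)\Big)\Big]+\gamma\Delta\\&\le e^xh(f_s(x))+\gamma\Delta.\end{aligned}$$
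The second line uses $\rho e^{-d'}\le1$, $d\le d'$, and monotonicity of $f_{s'}$ and $h$. The third uses concavity of $h$ and (12). By (13), the last expression equals $\Gamma(x,f_s(x))+\gamma\Delta$.

The two ranges of $x$ together give $\Delta\le\gamma\Delta$. Hence $\Delta=0$. ∎

### B.3 Likelihood Ratio Bound

**Proposition 2.** *In any MDP, let $\pi'=e^\ell\pi$ with $\ell(s,a)$ bounded, and put $\Lambda=\sum_t\gamma^t\ell_t$. Then $\Pr^{\pi'}_s(\Lambda\le x)\le\Pr^\pi_s(\Lambda\le x)$ for all $s$ and $x$.*

*Proof.* Let $F_{n,s}$ and $F'_{n,s}$ be the distribution functions of $\Lambda_n=\sum_{t<n}\gamma^t\ell_t$ under $\pi$ and $\pi'$, started at $s$. We prove by induction that, for all $s$ and $x$,
$$F'_{n,s}(x)\le e^{\min(x,0)}F_{n,s}(x),\qquad1-F'_{n,s}(x)\ge e^{\max(x,0)}\big(1-F_{n,s}(x)\big).\tag{15}$$
For $n=0$ this is immediate, since $\Lambda_0=0$.

Assume (15) for $n$ and put $y=(x-\ell_0)/\gamma$. Since $x=\ell_0+\gamma y$,
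$$\ell_0+\min(y,0)\le x\le\ell_0+\max(y,0).$$
Changing the measure of the first action gives
$$F'_{n+1,s}(x)=\mathbb E^\pi_s\big[e^{\ell_0}F'_{n,s_1}(y)\big]\le e^x\,\mathbb E^\pi_s\big[F_{n,s_1}(y)\big]=e^xF_{n+1,s}(x).$$
In the same way, $1-F'_{n+1,s}(x)\ge e^x(1-F_{n+1,s}(x))$.

For $x\le0$, the first of these two bounds is the first inequality of (15). It implies $F'\le F$, which is the second inequality of (15). For $x\ge0$, the second bound is the second inequality of (15). It again implies $F'\le F$, which is now the first. This completes the induction.

Thus $\Lambda_n$ is stochastically larger under $\pi'$. Since $\Lambda_n\to\Lambda$ uniformly, so is $\Lambda$. ∎

### B.4 Proof of Theorem 1

Take $d=\eta A_U(s,a,s')$ and $d'=d+\eta\xi$. Both are bounded, and $\rho\le e^{d'}$. From state $s$, identity (1) gives
$$Y=\eta(R-U(s)),\qquad Y'=\eta(R+\Xi-U(s)).$$
Also $\mathbb E^\pi_sY=\eta(V_\pi(s)-U(s))\le0$. Proposition 1(ii) at the threshold $\eta(x-U(s))$ is exactly (5).

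In part (b), the choice $U=V_\pi$ gives $\xi=0$. Integrate (5) over $s\sim\mu$ and apply (2). ∎

### B.5 Proof of Theorem 2

Put $Z=W(s_0)+\Lambda/\eta$, with $\ell=\log\rho$. By Proposition 2, $Z$ is stochastically larger under $\pi'$. By (1), $R-Z$ is the discounted sum of residuals. It therefore lies in one interval of length $\omega/(1-\gamma)$ under both policies. This proves (6).

(a) The right side of (7) is a $\gamma$-contraction in the supremum norm. Its fixed point makes $\pi e^{\eta A_W}$ a policy, and the residual vanishes.

(b) For $t<t'$, integration gives $\log(d\pi_{t'}/d\pi_t)=(t'-t)A_W$, where $W$ is the average of $V_{\pi_u}$ over $u\in[t,t']$. Apply (6) with $\eta=t'-t$ and $\omega=0$.

(c) By (11), the residual for the critic $U$ and parameter $\beta$ is $\beta^{-1}\sum_lK_l$. Hoeffding's lemma gives $0\le K_l\le\eta_l^2\epsilon^2/2$. Hence we may take $\omega=\eta\epsilon^2/2$. ∎

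### B.6 Proof of Theorem 3

Let
$$N=\sum_t\gamma^t\big[A_U(s_t,a_t,s_{t+1})-A_U(s_t,a_t)\big].$$
Its terms are martingale differences under every policy. So under $\pi_l$ it has mean $0$ and variance $\sigma_l^2$.

Apply Proposition 1(ii) to $\pi_i$ and $\pi_j$ with $d=d'=\beta A_U(s,a)$. Then $Y=\beta(R-N-U(s))$, and (11) supplies both hypotheses. Integrating over $\mu$ and using (2), we find that $R-N$ has at least as large a CVaR under $\pi_j$ as under $\pi_i$.

Let superscripts denote the policy. Superadditivity gives
$$\begin{aligned}\mathcal C^{\pi_j}_\alpha(R)&\ge\mathcal C^{\pi_j}_\alpha(R-N)+\mathcal C^{\pi_j}_\alpha(N)\\&\ge\mathcal C^{\pi_i}_\alpha(R-N)+\mathcal C^{\pi_j}_\alpha(N)\\&\ge\mathcal C^{\pi_i}_\alpha(R)+\mathcal C^{\pi_i}_\alpha(-N)+\mathcal C^{\pi_j}_\alpha(N).\end{aligned}$$
Now apply (3) to the last two terms.

For sharpness, consider a single decision between two actions. The first pays $0$. The second pays $m-\kappa_\alpha$ with probability $\alpha$ and $m+1/\kappa_\alpha$ otherwise, so it has mean $m>0$ and variance $1$. Give the second action probability $p>0$ and take one KL step. Let $\eta\to\infty$, and then $p,m\to0$. The loss of CVaR tends to $\kappa_\alpha$, while $\sigma_i+\sigma_j\to1$. ∎

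### B.7 Proof of Theorem 4

We use the standard facts on discounted games (Shapley, 1953). The operators
$$T_\pi U=\mathbb E_{a\sim\pi}\min_{s'\in\Sigma(s,a)}[r+\gamma U(s')],\qquad TU=\max_a\min_{s'\in\Sigma(s,a)}[r+\gamma U(s')]$$
are monotone contractions. Their fixed points are $\underline V_\pi$ and $\underline V^*$, and $\underline V_\pi\le\underline V^*$. A deterministic stationary policy guarantees $R\ge\underline V^*(s_0)$ on every path.

Write $V_j=\underline V_{\pi_j}$ and $D_j=\underline A_{\pi_j}$, and put $K_j=\log\mathbb E_{\pi_j}e^{\eta D_j}$. Since $\mathbb E_{\pi_j}D_j=0$, the argument for (10), applied with $T_{\pi_{j+1}}$, gives
$$0\le K_j\le\eta(V_{j+1}-V_j).\tag{16}$$

*Monotonicity.* For every $s'\in\Sigma(s,a)$,
$$\pi_{j+1}/\pi_j\le e^{\eta D_j}\le e^{\eta A_{V_j}(s,a,s')}.$$
Apply the adversarial Proposition 1(ii) with $d=d'=\eta A_{V_j}(s,a,s')$, for which $\inf_\nu\mathbb E^{\pi_j,\nu}_sY=0$. It shows that $\sup_\nu\mathbb E_s^{\pi_j,\nu}(x-R)_+$ is nonincreasing in $j$, for all $s$ and $x$. Hence $\underline{\mathcal C}_\alpha(\pi_j)$ is nondecreasing.

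*The optimum.* For every $\pi$, Jensen's inequality gives $\sup_\nu\mathbb E^{\pi,\nu}_s(x-R)_+\ge(x-\underline V^*(s))_+$. The optimal deterministic policy attains equality. So $\max_\pi\underline{\mathcal C}_\alpha(\pi)=\mathcal C_\alpha(\underline V^*(s_0))$.

*Convergence of values.* We have $\log(\pi_n/\pi_0)=\sum_{j<n}(\eta D_j-K_j)$. Together with $\pi_n\le1$ and (16), this gives
$$\frac1n\sum_{j<n}D_j(s,a)\le\frac{\log(1/\pi_0(a|s))}{\eta n}+\frac{V_n(s)-V_0(s)}n.\tag{17}$$
By (16), $V_j$ increases to a bounded limit $V_\infty$. Letting $n\to\infty$ in (17) gives $TV_\infty\le V_\infty$. Hence $V_\infty\ge\underline V^*$, and so $V_\infty=\underline V^*$. The averages $\bar V_n=n^{-1}\sum_{j<n}V_j$ have the same limit.

*Convergence of tails.* Put $\beta=\eta n$. For every $s'\in\Sigma(s,a)$ we have $\pi_n/\pi_0\le e^{\beta A_{\bar V_n}(s,a,s')}$. Proposition 1(i) therefore gives
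$$\mathbb E^{\pi_n,\nu}_se^{\beta(\bar V_n(s)-R)}\le1\qquad\text{for every }\nu.$$
Let $b=(\log(1/\alpha)-1)/\beta$. Using $y_+\le e^{\beta y-1}/\beta$,
$$\mathbb E^{\pi_n,\nu}_s(x-b-R)_+\le(x-\bar V_n(s))_++\mathbb E^{\pi_n,\nu}_s(\bar V_n(s)-b-R)_+\le(x-\bar V_n(s))_++\frac\alpha\beta.$$
Substituting the threshold $x-b$ into the definition of $\underline{\mathcal C}_\alpha$ yields
$$\underline{\mathcal C}_\alpha(\pi_n)\ge\mathcal C_\alpha\big(\bar V_n(s_0)\big)-\frac{\log(1/\alpha)}{\eta n}.\tag{18}$$
This proves convergence.

*The rate.* Under deterministic dynamics, the left side of (17) equals $A_{\bar V_n}(s,a)$. With $r\in[0,1]$ and uniform $\pi_0$, it follows that
$$T\bar V_n\le\bar V_n+c_n,\qquad c_n=\frac{\log|\mathcal A|}{\eta n}+\frac1{(1-\gamma)n}.$$
Iterating $T$ gives $\underline V^*\le\bar V_n+c_n/(1-\gamma)$. Combining this with (18) proves (8). ∎

### B.8 Proof of Theorem 5

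**Sufficiency in (i).** Under (E) with $\eta>0$, apply Theorem 1(b). With $\eta=0$, the rule is the identity. Under (G), identity (1) gives $R\ge V_\pi(s_0)$ almost surely under $\pi'$. Jensen's inequality and (2) finish the argument.

**Chains.** A *move* is a list with one marked action. A finite sequence of moves defines a deterministic MDP with one state per move. At that state, action $a$ has probability $p_a$ under $\pi$ and reward $A_a$. The marked action leads to the next state. Every other action, and the last marked one, leads to an absorbing state with zero reward. Episodes start at the first state.

Each state has expected reward zero. So for every $\gamma$, we have $V_\pi=0$ and the advantages are the prescribed ones. In particular, $\pi'$ does not depend on $\gamma$. There are finitely many paths, and their returns are continuous in $\gamma$. We may therefore compute at $\gamma=1$, provided the resulting inequalities are strict.

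**Necessity in (i).** Suppose neither (E) nor (G) holds. Consider the moves whose marked action has $p'_a>0$. Describe each by the pair $(A,\ell)$, where $\ell=\log(p'_a/p_a)$. Since (G) fails, some of them have $A<0$. Let $\eta\in[-\infty,\infty)$ be the infimum of $\ell/A$ over those with $A<0$.

- *Case 1: $\eta<0$.* There is a move $(-b,\ell_-)$ with $b>0$ and $\ell_->0$.
- *Case 2: $\eta\ge0$.* Then $\ell\le\eta A$ whenever $A<0$. Since (E) fails, some move $(u,\ell_+)$ has $u\ge0$ and $\ell_+>\eta u$. Choose a move $(-b,\ell_-)$, $b>0$, with $-\ell_-/b$ so close to $\eta$ that $\ell_++(u/b)\ell_->0$.

Let $c$ bound all $|A_a|$ in the chosen lists. Chain $m$ copies of the move $(u,\ell_+)$, followed by $n$ copies of $(-b,\ell_-)$. In Case 1, take $m=0$ and $n\to\infty$. In Case 2, take $m\to\infty$ and $n=\lceil(mu+c+1)/b\rceil$.

In both cases, the fully marked path eventually has return $y\le-c-1$. Its likelihood ratio $L=e^{m\ell_++n\ell_-}$ tends to infinity. Let $w$ be its probability under $\pi$, and set $x=y+1$. Then
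$$\mathbb E^{\pi'}(x-R)_+\ge wL.$$

Now consider $\pi$. A path that leaves during the first $m$ moves has return at least $-c\ge x$, and so has no shortfall. A path that leaves when $k\ge1$ of the final moves remain has return at least $y+kb-c$. Its shortfall is at most $(c+1-kb)_+$.

Put $k_0=\lceil(c+1)/b\rceil$, and let $q$ be the probability under $\pi$ of the marked action in the move $(-b,\ell_-)$. A shortfall requires the marked action in all but the last $k_0$ moves, and it never exceeds $c+1$. Hence
$$\mathbb E^\pi(x-R)_+\le(c+1)\,w\,q^{-k_0}.$$
The constants $c$, $q$ and $k_0$ are fixed while $L\to\infty$. So for a long enough chain, the shortfall strictly increases. By (2), some CVaR falls.

**Part (ii).** Take a list with $p'\ne p$, and put $c=\sum_a|A_a|$. Build a first phase from this list that marks action $a$ exactly $\lfloor np_a\rfloor$ times, in increasing order of $A_a$. The marked rewards sum to a number in $[-c,c]$. Their partial sums first fall and then rise, so none exceeds $c$. A path that leaves in this phase thus has return at most $2c$.

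Append $k=\lceil3c\rceil+2$ moves from the list with equally likely advantages $\pm1$, marking $+1$. The fully marked path has return at least $2c+2$. Let $w$ be the probability under $\pi$ of taking every marked action in the first phase. Then
$$\Pr{}^\pi(R\ge2c+1)\ge w2^{-k},\qquad\Pr{}^{\pi'}(R\ge2c+1)\le w\prod_a(p'_a/p_a)^{\lfloor np_a\rfloor}.$$
The product tends to zero as $n\to\infty$, because $\sum_ap_a\log(p'_a/p_a)<0$. For large $n$, choose $1-\alpha$ strictly between the two probabilities. Then $\mathcal Q_\alpha(\pi')<2c+1\le\mathcal Q_\alpha(\pi)$.

**Part (iii).** A rule other than the identity has $p'_a>p_a$ for some list and some action $a$. Use this list in a one-decision MDP. Let action $a$ pay $A_a\pm M$ with equal probabilities, and let every other action $a'$ pay $A_{a'}$.

Take $x=\min_{a'}A_{a'}$ over all actions, and $M>A_a-x$. Only action $a$ can produce a shortfall below $x$. The update multiplies this positive expected shortfall by $p'_a/p_a>1$. By (2), some CVaR falls. ∎
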